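# The Price of Task Forwarding for Light Real-Time Tasks on Divisible Edge Resources

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies deadline-constrained task offloading in Mobile Edge Computing (MEC) with divisible resources and $\varepsilon$-light tasks. On an idle system, such a task would spend at most an $\varepsilon$ fraction of its time budget on shared resources. We ask how much utility a polynomial-time scheduler must lose, and whether forwarding tasks between edge servers changes the answer. We assume that each stage of a task speeds up at most linearly in its resource share, and at least as the $\gamma$-th power of that share. Without forwarding, we give a $(1-5\varepsilon)$-approximation algorithm. With forwarding, we give a randomized $(1-7\sqrt{\varepsilon}/\gamma)$-approximation algorithm for $\varepsilon\le\gamma^2/100$. This ratio is independent of the number of shared resources a task visits, so it also covers contention on every backhaul link. For fixed $\gamma$, both losses are optimal up to constant factors unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Forwarding therefore raises the unavoidable loss from $\Theta(\varepsilon)$ to $\Theta(\sqrt{\varepsilon})$, already on a star backhaul, and longer routes do not raise its order further.

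## I. Introduction

In MEC, a device uploads a task to a nearby Edge Server (ES), which either processes the task or forwards it over a wired backhaul to another ES. One deadline covers all these stages. A scheduler must choose a route for each task, and must also decide how to divide the deadline along that route. Granting more computation leaves more time for the upload, which in turn saves bandwidth.

Gao, Gao, Yuhas and Easwaran [1] recently studied this problem with the objective of maximizing total accuracy improvement. They enumerate the ways of serving each task and obtain a linear-time $\frac1{10}$-approximation algorithm. Their guarantee allows a single task to need an entire ES, and their model leaves out backhaul contention.

An ES is normally meant to serve many tasks at once, so it is natural to ask what is possible when each task is light. For ordinary packing problems, small items can be packed almost optimally. Here, however, *a light task need not be a small item*. An optimal schedule may give it a whole processor so that nearly all of its deadline is left for a congested uplink. Which resources are plentiful depends on the routes of the other tasks.

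In this paper, we determine the approximability of the problem with divisible resources and $\varepsilon$-light tasks, under the speedup assumption in Eq. (1). Our contributions are as follows.

- We propose Compress–Thin–Scale ($\mathtt{CTS}$), a randomized $(1-7\sqrt{\varepsilon}/\gamma)$-approximation algorithm for $\varepsilon\le\gamma^2/100$. It solves one linear program (LP) and rounds the solution in linear time. Routes may have any number of stages.
- Without forwarding, we give a deterministic $(1-5\varepsilon)$-approximation algorithm.
- We prove that losses of order $\sqrt\varepsilon$ with forwarding, and of order $\varepsilon$ without it, are NP-hard to avoid. Both bounds hold in the timing model of [1] with linear speedup. Forwarding can only increase the optimum, but it makes the optimum harder to approach.
- For linear speedup, we also obtain the ratio $(1-\varepsilon)/5$ for every $\varepsilon<1$. For routes of unbounded length, this has the optimal order as $\varepsilon\to1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

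Our algorithms output fractional shares and need light tasks. They do not replace the guarantee of [1] for arbitrary tasks and whole resource units.

## II. Related Works

**Table I.** Approximation ratios for offloading with resource allocation.

| | No forwarding | Forwarding | Forwarding, any number of stages |
|---|---|---|---|
| Whole units, arbitrary tasks | $1/6$ [2] | $1/10$ [1] | |
| Shares capped at $\alpha$ | | $(1-\alpha)/2$ [3] | |
| Divisible, $\varepsilon$-light: algorithm | $1-5\varepsilon$ | $1-7\sqrt\varepsilon/\gamma$ | $1-7\sqrt\varepsilon/\gamma$ |
| Divisible, $\varepsilon$-light: hardness | $1-\Omega(\varepsilon)$ | $1-\Omega(\sqrt\varepsilon)$ | $1-\Omega(\sqrt\varepsilon)$ |

The first two rows of Table I list earlier offloading guarantees, none of which exceeds $1/2$. Once the allocations are enumerated, the problem is a column-sparse packing program [4]–[6]. The general guarantees for such programs decay as the number of stages grows, and they approach one only when all shares are small. $\mathtt{CTS}$ avoids both restrictions by changing the shares after it samples the routes.

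Under linear speedup, schedulability is a spectral norm condition (Proposition 1). The closest mathematical result is then the theorem of Marcus, Spielman and Srivastava [7]. It selects vectors of squared length at most $\varepsilon$ while increasing the norm by a factor of at most $(1+\sqrt\varepsilon)^2$. Recent work finds signings and partitions with error $O(\sqrt\varepsilon)$ in polynomial time [8]–[10]. These results do not cover sublinear speedup, where this spectral condition no longer describes schedulability. Our proofs do not use them.

We borrow several techniques. Sampling followed by alteration is standard [4]. Shrinking large terms to control an exponential moment is in the spirit of Catoni's mean estimator [11]. Section V uses iterative relaxation as in [12], [13]. Section VI starts from the gadget of Lenstra, Shmoys and Tardos [14], which Azar et al. [15] combined with Petrank's theorem [16] to prove hardness of norm minimization.

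## III. System Model and Problem Formulation

The system has $N$ tasks and a set of resources, each of capacity $1$. Every task has an explicit list of *routes*. A route $e$ has a utility $u(e)\ge0$ and a sequence of *stages* on distinct resources.

In the model of [1], a route fixes the offloading mode, the two ESs and the inference model. Its stages are the uplink and the processor, and forwarding adds a fixed delay. If backhaul links are contended, each hop becomes a further stage. We omit stages of zero length and routes that cannot meet the deadline.

For each route, we subtract all fixed delays from the deadline and rescale the remaining *time budget* to $1$. With a share $x\in(0,1]$ of resource $r$, the stage on $r$ takes time $d_{er}(x)>0$. We assume that, for some $\gamma\in(0,1]$,

$$
\frac{x}{x'}\,d_{er}(x)\;\le\; d_{er}(x')\;\le\;\Big(\frac{x}{x'}\Big)^{\gamma}d_{er}(x)\qquad\text{for all }0<x\le x'\le1. \tag{1}
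$$

The left inequality excludes superlinear speedup. The right one requires additional resources to be of some use.

We call $\gamma=1$ *linear speedup*. It holds for the uplink in [1]. It also holds for processors obeying Amdahl's law, with the serial part counted as a fixed delay. Delay functions are given by evaluation oracles, and arithmetic on their values has unit cost.

**Definition 1 (Light Route).** A route $e$ is $\varepsilon$-light if $\sum_r d_{er}(1)\le\varepsilon$. An instance is $\varepsilon$-light if all its routes are.

On a general instance, one can discard the other routes. Our guarantees then hold against the best schedule that uses only $\varepsilon$-light routes.

**Definition 2 (Service Instance, after [1]).** A service instance $\ell$ is a route $e$ together with a share $x_{\ell r}\in(0,1]$ for each stage. We write $u(\ell)=u(e)$ and $t_{\ell r}=d_{er}(x_{\ell r})$. Resources off the route have $x_{\ell r}=0$ and are left out of sums over the stages of $\ell$.

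A *schedule* is a set $\mathcal S$ of service instances, at most one per task, such that

$$
\sum_r t_{\ell r}\le1\quad(\ell\in\mathcal S),\qquad\sum_{\ell\in\mathcal S}x_{\ell r}\le1\quad(\text{every }r).
$$

The problem $\mathbf P_{\mathrm d}$ is to find a schedule of maximum total utility, denoted $\mathrm{OPT}$. Ratios of randomized algorithms refer to expected utility.

By Eq. (1), $x\,d_{er}(x)\le d_{er}(1)$. Every service instance of an $\varepsilon$-light route therefore satisfies

$$
\sum_r t_{\ell r}\,x_{\ell r}\le\varepsilon. \tag{2}
$$

Thus a light task may hold a large share, but only for a short time.

The next proposition explains the connection with [7]. It is a form of the classical Schur test (see [17]) and is not used later.

**Proposition 1.** *Suppose $d_{er}(x)=v_{er}^2/x$ with $v_e\ge0$. A set of routes of distinct tasks can be scheduled if and only if $Q=\sum_e v_ev_e^{\top}$ has spectral norm at most $1$.*

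*Proof.* Given feasible shares, Cauchy–Schwarz gives $(v_e^{\top}p)^2\le\sum_r x_{er}p_r^2$ for every vector $p$. Summing over $e$ gives $p^\top Qp\le\|p\|^2$.

Conversely, Perron vectors of the irreducible blocks of $Q$ give $p>0$ with $Qp\le p$. The shares $x_{er}=v_{er}(v_e^\top p)/p_r$ give every route delay $1$, and give resource $r$ load $(Qp)_r/p_r\le1$. ∎

All our algorithms start from the following relaxation.

**Lemma 1.** *For $\eta\in(0,1]$, one can compute, in time polynomial in the input size and $1/\eta$, weights $y_\ell>0$ on polynomially many service instances such that $\sum_\ell u(\ell)y_\ell\ge\mathrm{OPT}$ and:*

1. *the weights of each task sum to at most $1$;*
2. *$\sum_\ell y_\ell x_{\ell r}\le1+\eta$ for every resource $r$;*
3. *$\sum_r t_{\ell r}\le1+\eta$ for each of these instances.*

*If all routes have at most two stages, the bound in item 3 can be replaced by $1$.*

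*Proof.* Round the shares of an optimal schedule up to multiples of $1/\lceil N/\eta\rceil$. No delay increases, and each load increases by at most $\eta$. With at most two stages, we list all instances on this grid that meet the deadline. We then maximize utility subject to items 1 and 2.

For a route with $K$ stages, call a grid instance *admissible* if its delays, each rounded down to a multiple of $\eta/K$, sum to at most $1$. The rounded optimal instances are admissible, and every admissible instance satisfies item 3.

Admissible instances are the source–sink paths of an acyclic graph. Its nodes record the stage and the accumulated rounded delay, and its arcs record shares. The LP over admissible instances is therefore a flow LP of polynomial size. A path decomposition of its solution gives $y$. ∎

## IV. Compress–Thin–Scale Algorithm

### A. Light Tasks

Let $\varepsilon\le\gamma^2/100$, and take $y$ from Lemma 1 with $\eta=\varepsilon$. Write $a_+=\max\{a,0\}$ and set

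$$
\delta=\sqrt\varepsilon,\qquad \Lambda=1-\frac{3\delta}{\gamma},\qquad \lambda=\Lambda-\frac{3\delta}{2},\qquad q_\ell=\frac{\lambda y_\ell}{1+\varepsilon}.
$$

Then $\delta\le0.1$, $\Lambda\ge0.7$, and $\sum_\ell q_\ell x_{\ell r}\le\lambda$ for every $r$. We ignore resources that no instance in the support of $y$ uses.

$\mathtt{CTS}$ first *compresses* large shares. This costs little time by Eq. (2), and it keeps the overload of a sampled resource at scale $\delta$.

An overloaded resource then needs a reduction in load from each of its tasks. A task can supply this by accepting a smaller share or by leaving with some probability. Leaving relieves all its resources at once. The *thinning* step chooses this probability so that the remaining share reductions cost at most $\delta/2$ in total delay. Finally, each resource *scales* its shares to fit.

**Algorithm 1:** $\mathtt{CTS}$

1. *Compress.* For each stage of each $\ell$, let
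$$w_{\ell r}=\frac{x_{\ell r}}{1+2x_{\ell r}/\delta},\qquad a_{\ell r}=\frac{t_{\ell r}x_{\ell r}}{w_{\ell r}}.$$
Off the route, $w_{\ell r}=0$. Let $V_r=\sum_\ell q_\ell w_{\ell r}^2$ and $\Lambda_r=\lambda+\delta-V_r/\delta$.
2. Independently, each task picks at most one of its instances, picking $\ell$ with probability $q_\ell$. Let $R$ be the set picked.
3. For each resource $r$ and each $\ell\in R$, let
$$s_r=\Big(\frac1{\Lambda_r}\sum_{\ell'\in R}w_{\ell' r}-1\Big)_+,\qquad \tau_\ell=\frac1{2\delta}\sum_r a_{\ell r}s_r^2,$$
$$w'_{\ell r}=w_{\ell r}\min\Big\{1,\frac{1+\tau_\ell}{1+s_r}\Big\},\qquad a'_{\ell r}=\frac{t_{\ell r}x_{\ell r}}{w'_{\ell r}}.$$
4. *Thin.* Independently, keep each $\ell\in R$ with probability $1/(1+\tau_\ell)$. Let $R'$ be the set kept.
5. *Scale.* For each resource $r$ and each $\ell\in R'$, let
$$s'_r=\Big(\frac1\Lambda\sum_{\ell'\in R'}w'_{\ell' r}-1\Big)_+,\qquad x^*_{\ell r}=\frac{w'_{\ell r}}{\Lambda(1+s'_r)}.$$
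6. Serve, with shares $x^*$, every $\ell\in R'$ for which $Y_\ell:=\sum_r a'_{\ell r}s'_r\le\delta/2$.

We first show that the output is always feasible, and then bound the probability of losing a sampled instance. Both parts use the inequality

$$
(X-h)_+\le\frac{X^2}{4h}\qquad(X\in\mathbb R,\ h>0). \tag{3}
$$

They also use the following consequence of Eq. (2) and Lemma 1:

$$
\sum_r a_{\ell r}=\sum_r t_{\ell r}+\frac2\delta\sum_r t_{\ell r}x_{\ell r}\le1+\delta^2+2\delta=(1+\delta)^2. \tag{4}
$$

**Lemma 2.** *$\mathtt{CTS}$ always returns a schedule.*

*Proof.* By line 5, the shares on each resource sum to at most $1$. Now fix a served instance $\ell$ with route $e$. We have

$$
\frac{a'_{\ell r}}{a_{\ell r}}=\max\Big\{1,\frac{1+s_r}{1+\tau_\ell}\Big\}\le1+(s_r-\tau_\ell)_+ .
$$

If $\tau_\ell>0$, Eq. (3) gives

$$
\sum_r a_{\ell r}(s_r-\tau_\ell)_+\le\frac1{4\tau_\ell}\sum_r a_{\ell r}s_r^2=\frac\delta2 .
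$$

If $\tau_\ell=0$, then $s_r=0$ at every stage of $\ell$. In both cases, $\sum_r a'_{\ell r}\le(1+\delta)^2+\delta/2$.

Put $z=\Lambda x^*_{\ell r}=w'_{\ell r}/(1+s'_r)$. Then $z\le x^*_{\ell r}\le1$ and $z\le x_{\ell r}$. The right and left inequalities of Eq. (1), in that order, give

$$
d_{er}(x^*_{\ell r})\le\Lambda^\gamma d_{er}(z)\le\Lambda^\gamma\,\frac{t_{\ell r}x_{\ell r}}{z}=\Lambda^\gamma a'_{\ell r}(1+s'_r).
$$

By concavity, $\Lambda^\gamma\le1-3\delta$. Since $Y_\ell\le\delta/2$, the total delay is at most $(1-3\delta)(1+3\delta+\delta^2)\le1$. ∎

**Lemma 3.** *Let $\ell$ and $\ell'$ be equal or belong to different tasks. Then $\mathbb E[\tau_{\ell'}\mid\ell,\ell'\in R]\le\delta$.*

*Proof.* Consider a share $x$ and its compressed value $w$. Put $\xi=x/\delta$ and $b=\xi/(1+\xi)$. Then $w/\delta=b/(1+b)\le\ln(1+b)$, so

$$
e^{w/\delta}-1\le b=\xi-\frac{\xi^2}{1+\xi}\le\frac x\delta-\frac{w^2}{\delta^2}. \tag{5}
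$$

Also $w<\delta/2$, and $w^2/\delta=x\xi/(1+2\xi)^2\le x/8$. The latter gives $V_r/\delta\le\lambda/8$, and hence

$$
\Lambda_r\ge\tfrac78\lambda+\delta=\tfrac78\Lambda-\tfrac5{16}\delta\ge0.58 .
$$

Condition on $\ell,\ell'\in R$, and let $W_r=\sum_{f\in R}w_{fr}$. The conditioned instances contribute at most $\delta$, and the other tasks remain independent. By Eq. (5),

$$
\mathbb E\,e^{W_r/\delta}\le\exp\Big(1+\sum_f q_f\big(e^{w_{fr}/\delta}-1\big)\Big)\le\exp\Big(1+\frac\lambda\delta-\frac{V_r}{\delta^2}\Big)=e^{\Lambda_r/\delta}.
$$

Apply the inequality $(X_+)^2\le4e^{X-2}$ with $X=(W_r-\Lambda_r)/\delta$. This gives

$$
\mathbb E\,s_r^2\le\frac{4e^{-2}\delta^2}{\Lambda_r^2}\le1.62\,\delta^2 .
$$

By Eq. (4), $\mathbb E\,\tau_{\ell'}\le1.21\cdot1.62\,\delta/2\le\delta$. ∎

**Lemma 4.** *Conditioned on $\ell\in R$, the instance $\ell$ is served with probability at least $1-2\delta$.*

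*Proof.* By Lemma 3, line 4 removes $\ell$ with probability at most $\mathbb E[\tau_\ell\mid\ell\in R]\le\delta$. It remains to bound the probability of rejection in line 6.

Fix $R\ni\ell$, condition on $\ell\in R'$, and consider a stage $r$ of $\ell$. The load $\sum_{f\in R'\setminus\{\ell\}}w'_{fr}$ is a sum of independent terms. Its mean is at most

$$
\sum_{f\in R}\frac{w'_{fr}}{1+\tau_f}\le\frac{1}{1+s_r}\sum_{f\in R}w_{fr}\le\Lambda_r .
$$

Let $X_r$ be the deviation of this load from its mean. Then

$$
\mathbb E X_r^2=\sum_{f\in R\setminus\{\ell\}}\frac{\tau_f}{(1+\tau_f)^2}(w'_{fr})^2\le\frac1{(1+s_r)^2}\sum_{f\in R\setminus\{\ell\}}\tau_fw_{fr}^2 .
$$

We have $w'_{\ell r}\le\delta/2$ and $\Lambda_r+\delta/2=\Lambda-V_r/\delta$. Therefore, by Eq. (3),

$$
\Lambda s'_r\le(X_r-V_r/\delta)_+\le\frac{\delta X_r^2}{4V_r}.
$$

Since $a'_{\ell r}\le a_{\ell r}(1+s_r)$, it follows that

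$$
\mathbb E[Y_\ell\mid R,\ \ell\in R']\le\frac{\delta}{4\Lambda}\sum_r\frac{a_{\ell r}}{V_r}\sum_{f\in R\setminus\{\ell\}}\tau_fw_{fr}^2. \tag{6}
$$

Now average the right side over $R$, conditioned only on $\ell\in R$. An instance $f$ of another task lies in $R$ with probability $q_f$. By Lemma 3, the inner sum therefore has expectation at most $\delta\sum_fq_fw_{fr}^2=\delta V_r$.

By Eq. (4), the right side of Eq. (6) then has expectation at most $1.21\,\delta^2/(4\cdot0.7)\le\delta^2/2$. Markov's inequality, applied for each $R$, shows that the probability that $\ell\in R'$ and $Y_\ell>\delta/2$ is at most $\delta$. ∎

**Theorem 1.** *Assume Eq. (1) and $\varepsilon\le\gamma^2/100$. On $\varepsilon$-light instances with any number of stages, $\mathtt{CTS}$ is a $(1-7\sqrt\varepsilon/\gamma)$-approximation algorithm for $\mathbf P_{\mathrm d}$. It runs in time polynomial in the input size and $1/\varepsilon$.*

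*Proof.* The output is feasible by Lemma 2. By Lemma 4, each $\ell$ is served with probability at least

$$
y_\ell\,\frac{\lambda(1-2\delta)}{1+\delta^2}\ge y_\ell\Big(1-\frac{4.5\,\delta}{\gamma}-2.1\,\delta\Big)\ge y_\ell\Big(1-\frac{7\delta}{\gamma}\Big).
$$

Multiply by $u(\ell)$, sum over $\ell$, and apply Lemma 1. ∎

Given $y$, Algorithm 1 makes a constant number of passes over the stages in its support. Each resource needs only sums over the instances that use it, and each task needs only values from its own route.

### B. Heavier Tasks with Linear Speedup

**Theorem 2.** *For linear speedup, every $\varepsilon<1$ and any number of stages, $\varepsilon$-light instances of $\mathbf P_{\mathrm d}$ admit a randomized polynomial-time $(1-\varepsilon)/5$-approximation algorithm.*

*Proof.* Apply Lemma 1 with $\eta=0.1$. Sample $R$ as in line 2, with $q_\ell=(1-\varepsilon)y_\ell/2.42$. Let $L_r=\sum_{f\in R}x_{fr}$, and offer each $\ell\in R$ the shares $x_{\ell r}/L_r$.

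These shares fit on every resource. By Eq. (2), the delay of $\ell$ is

$$
\sum_r t_{\ell r}L_r\le\varepsilon+Z_\ell,\qquad\text{where } Z_\ell=\sum_r t_{\ell r}(L_r-x_{\ell r}).
$$

Serve $\ell$ if $Z_\ell\le1-\varepsilon$. Since $\mathbb E[Z_\ell\mid\ell\in R]\le1.1^2(1-\varepsilon)/2.42=(1-\varepsilon)/2$, this happens with conditional probability at least $1/2$. The ratio is at least $(1-\varepsilon)/4.84$. ∎

## V. Offloading Without Forwarding

Suppose now that every route uses only the uplink and the processor of a single ES. Rounding can then be arranged so that each ES has only a few surplus tasks, and these can be served with small shares.

**Theorem 3.** *Assume Eq. (1) and $\varepsilon<1/5$. Without forwarding, $\varepsilon$-light instances of $\mathbf P_{\mathrm d}$ admit a deterministic $(1-5\varepsilon)$-approximation algorithm. It runs in time polynomial in the input size and $1/\varepsilon$.*

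*Proof.* Take $y$ from the two-stage case of Lemma 1 with $\eta=\varepsilon$, and multiply it by $(1-4\varepsilon)/(1+\varepsilon)$. All loads are now at most $1-4\varepsilon$, and the utility is at least $(1-5\varepsilon)\mathrm{OPT}$. Give each task a null instance, with no stages and no utility, so that its weights sum to exactly $1$.

Initially all ESs are *active*. We repeatedly compute a utility-maximizing vertex $z\ge0$ subject to the task equalities and to the load bounds $1-4\varepsilon$ at active ESs. Integral variables are fixed permanently, and we stop when $z$ is integral.

Otherwise, let $F$ be the set of fractional variables and $J$ the number of tasks owning them. Let $M'$ be the number of active ESs with a fractional variable. Since $z$ is a vertex, $|F|\le J+2M'$. Since $|F|\ge2J>0$, we have $M'\ge1$. Moreover,

$$
\sum_{\ell\in F}(1-z_\ell)=|F|-J\le2M'.
$$

Each variable belongs to at most one ES. Hence some active ES has a nonempty set $F_0$ of fractional variables with $\sum_{\ell\in F_0}(1-z_\ell)\le2$. Deactivate this ES. For each of its two resources, *mark* the two instances of $F_0$ with the largest shares, or all of $F_0$ if $|F_0|<2$.

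The process ends after at most one round per ES, and the utility never decreases. An ES that remains active satisfies its load bounds.

At a deactivated ES, consider the values $z$ at the time of deactivation. For each resource $r$, the sum $\sum_{\ell\in F_0}(1-z_\ell)x_{\ell r}$ is at most the sum of the two largest shares in $F_0$. Thus all unmarked instances of $F_0$, together with those already fixed to $1$, have load at most $1-4\varepsilon$.

Finally, give each selected marked instance a share $\varepsilon$ of both resources. There are at most four such instances per ES, so they fit. By Eq. (1), each has delay at most $\sum_r d_{er}(1)/\varepsilon\le1$. ∎

## VI. Hardness of Approximation

We use Petrank's theorem [16], which provides constants $\zeta>0$ and $\Delta$ with the following property. Consider three-dimensional matching on sets $X,Y,Z$ of size $n$, where every element occurs in between $1$ and $\Delta$ triples. It is NP-hard to distinguish instances with a perfect matching (*yes*) from instances in which every matching has at most $(1-\zeta)n$ triples (*no*).

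Following [14], we create one machine for each of the $M\le\Delta n$ triples. Each element of $Y\cup Z$ becomes a job of size $1$. An element of $X$ that occurs in $h$ triples becomes $h-1$ jobs of size $2$. A job may use only machines whose triple contains its element. The total job size is $2M$. Let $L_k$ denote the total size assigned to machine $k$, and put $\rho=\zeta/\Delta$.

**Lemma 5.** *In a yes instance, all jobs can be assigned with $L_k=2$ for every $k$. In a no instance, every partial assignment has $L_k\ne2$ for at least $\rho M$ machines.*

*Proof.* In a yes instance, put the unit jobs on the matching and the other jobs on the remaining machines.

For the second claim, suppose all machines of an element of $X$ have load $2$. One of them holds no job of size $2$, so it holds both unit jobs of its triple. Choosing one such triple for each such element gives a matching. Hence at least $\zeta n\ge\rho M$ elements of $X$ have a machine with load different from $2$. ∎

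**Theorem 4.** *There is an absolute constant $c>0$ such that, for every fixed $\varepsilon\in(0,1)$, the following are NP-hard on $\varepsilon$-light instances with linear speedup and at most two stages:*

1. *approximating $\mathbf P_{\mathrm d}$ within $1-c\varepsilon$ without forwarding;*
2. *approximating $\mathbf P_{\mathrm d}$ within $1-c\sqrt\varepsilon$ with forwarding on a star backhaul.*

*Randomized polynomial-time algorithms cannot achieve these ratios unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* In this proof, let $\delta=1/\lceil1/\sqrt\varepsilon\,\rceil$, so that $\sqrt\varepsilon/2\le\delta\le\sqrt\varepsilon$. By taking disjoint copies, assume $M\ge2/\delta^2$.

Each machine becomes an ES. Processing times depend on the task and the hardware, so we forbid a placement by making it too slow to meet the deadline. A *background task* has nothing to upload and can use only one ES. It has processing delay $\delta^2/x$ and utility $\delta^2$.

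*Part 1.* Give each ES $\delta^{-2}-1$ background tasks. A job of size $j$ has nothing to upload, processing delay $j\delta^2/(2x)$, and utility $j\delta^2/2$. A yes instance attains utility $M$.

In any schedule, ES $k$ earns at most $\min\{1,\,1-\delta^2+L_k\delta^2/2\}$. In a no instance, Lemma 5 and $\sum_kL_k\le2M$ give $\sum_k(2-L_k)_+\ge\rho M/2$. The utility is therefore at most $(1-\rho\delta^2/4)M$.

*Part 2.* Connect the ESs to a hub whose own processor is too slow for every task. All jobs upload to the hub and are forwarded over one hop. Give each other ES $(1-\delta)/\delta^2$ background tasks. A job of size $j$ has utility $j$, uplink delay $ja/x$ and processing delay $jb/x$, where

$$
a=\frac{1-\delta/2}{2M},\qquad b=\frac{\delta^2}{4}.
$$

All routes are $\varepsilon$-light, since $2(a+b)\le\delta^2$.

In a yes instance, give a job of size $j$ the uplink share $j/(2M)$ and the processor share $j\delta/2$. Its delays are $1-\delta/2$ and $\delta/2$. Each background task receives share $\delta^2$. All tasks fit, and the utility is $(3-\delta)M$.

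Now consider a schedule for a no instance. Let $L=\sum_kL_k=2M-D$, and let $\delta h_k$ be the utility of the unserved background tasks at ES $k$. With $H=\sum_kh_k$, the utility falls short of $(3-\delta)M$ by exactly $D+\delta H$. We show that

$$
D+\delta H\ge\rho\,\delta M/40. \tag{7}
$$

This is immediate if $L=0$, so assume $L>0$. The jobs at ES $k$ have total processor share at most $\delta(1+h_k)$. By Cauchy–Schwarz, their size-weighted processing delays sum to at least $bL_k^2/(\delta(1+h_k))$. In the same way, the size-weighted uplink delays of all served jobs sum to at least $aL^2$. Every served job has total delay at most $1$, so

$$
aL^2+\frac\delta4\sum_k\frac{L_k^2}{1+h_k}\le L .
$$

We have $1-aL\le\delta/2+D/(2M)$ and $L\le2M$. Hence $L-aL^2\le\delta M+D$, and

$$
\sum_k\frac{L_k^2}{1+h_k}\le4M+\frac{4D}\delta .
$$

Completing the square in each term gives

$$
\sum_k\frac{(L_k-2-2h_k)^2}{1+h_k}\le4H+4D+\frac{4D}{\delta}\le4H+\frac{8D}\delta .
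$$

If $L_k\ne2$ and $h_k\le1/4$, the $k$-th term on the left is at least $1/5$. At most $4H$ ESs have $h_k>1/4$. Lemma 5 therefore yields

$$
\rho M\le5\Big(4H+\frac{8D}{\delta}\Big)+4H\le\frac{40(D+\delta H)}{\delta},
$$

which is Eq. (7).

The relative gaps in the two parts are at least $\rho\varepsilon/16$ and $\rho\sqrt\varepsilon/240$. We may take $c=\rho/300$. ∎

The schedules for yes instances use whole units when the uplink has $2M$ units and each processor has $2/\delta^2$ units. Theorem 4 therefore also holds for the whole-unit problem of [1]. Linear speedup satisfies Eq. (1) for every $\gamma\le 1$, so the losses in Theorems 1 and 3 have the optimal order for every fixed $\gamma$.

Finally, we show that Theorem 2 has the optimal order. Lee, Svensson and Thiery [18] proved that, for all large $k$, maximum $k$-dimensional matching has no randomized polynomial-time $13/k$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

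**Theorem 5.** *Let $\varepsilon<1$ be sufficiently close to $1$, and allow arbitrary routes. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $\varepsilon$-light instances with linear speedup have no randomized polynomial-time $14(1-\varepsilon)$-approximation.*

*Proof.* Let $k$ be the largest integer below $\varepsilon/(1-\varepsilon)$. Make each element of a $k$-dimensional matching instance a resource. Make each tuple a task of utility $1$, with one route whose $k$ stages each have delay $\varepsilon/(kx)$.

Disjoint tuples can be served together. If two served tuples share a resource, one receives at most half of it and has delay at least $\varepsilon(1+1/k)>1$. Thus the schedulable sets are exactly the matchings. Since $k\ge(2\varepsilon-1)/(1-\varepsilon)$, we have $14(1-\varepsilon)\ge13/k$ for $\varepsilon$ close to $1$. ∎

## VII. Conclusion

This paper determined the order of the utility loss for offloading $\varepsilon$-light tasks on divisible resources. Under Eq. (1) with fixed $\gamma$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time loss is $\Theta(\varepsilon)$ without forwarding and $\Theta(\sqrt\varepsilon)$ with it. One forwarding hop already forces the larger loss, and contention on any number of further hops changes it by at most a constant factor.

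We have not optimized the constants or evaluated $\mathtt{CTS}$ experimentally, and the best dependence on $\gamma$ remains open. Whole resource units are another direction. If every stage needs at least $\kappa$ units even when given the full time budget, rounding our shares up increases each load by a factor of at most $1+1/\kappa$. Tasks that need only a few units require a different treatment.

## References

[1] C. Gao, Y. Gao, M. Yuhas, and A. Easwaran, "Fault-tolerant offloading framework for real-time applications in mobile edge computing," arXiv:2610.26142, 2026.

[2] C. Gao and A. Easwaran, "Local ratio based real-time job offloading and resource allocation in mobile edge computing," arXiv:2503.16794, 2025.

[3] C. Gao and A. Easwaran, "Energy-efficient joint offloading and resource allocation for deadline-constrained tasks in multi-access edge computing," 2025. Ratio as reported in [1].

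[4] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan, "Solving packing integer programs via randomized rounding with alterations," *Theory of Computing*, vol. 8, 2012.

[5] B. Brubach, K. A. Sankararaman, A. Srinivasan, and P. Xu, "Algorithms to approximate column-sparse packing problems," arXiv:1711.02724, 2017.

[6] C. Chekuri, K. Quanrud, and M. R. Torres, "$\ell_1$-sparsity approximation bounds for packing integer programs," arXiv:1902.08698, 2019.

[7] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Annals of Mathematics*, vol. 182, 2015.

[8] E. Ezeunala and H. Jiang, "Kadison–Singer in deterministic polynomial time," arXiv:2609.17266, 2026.

[9] T. Kathuria, "A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison–Singer conjecture," arXiv:2609.18913, 2026.

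[10] A. Jadbabaie, A. Saberi, and S. Sra, "Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time," arXiv:2609.23855, 2026.

[11] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 48, 2012.

[12] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani, "Global wire routing in two-dimensional arrays," *Algorithmica*, vol. 2, 1987.

[13] T. Király, L. C. Lau, and M. Singh, "Degree bounded matroids and submodular flows," *Combinatorica*, vol. 32, 2012.

[14] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Mathematical Programming*, vol. 46, 1990.

[15] Y. Azar, L. Epstein, Y. Richter, and G. J. Woeginger, "All-norm approximation algorithms," *Journal of Algorithms*, vol. 52, 2004.

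[16] E. Petrank, "The hardness of approximation: Gap location," *Computational Complexity*, vol. 4, 1994.

[17] R. Mathias, "The spectral norm of a nonnegative matrix," *Linear Algebra and its Applications*, vol. 139, 1990.

[18] E. Lee, O. Svensson, and T. Thiery, "Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection," in *Proc. STOC*, 2025.
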